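# THE CONTINUUM LIMIT OF SCORE MATCHING FILTERS FOR THE MASSIVE GAUSSIAN FREE FIELD

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Score matching filters estimate a sparse precision matrix from the forecast ensemble. We find the limit of this estimate under grid refinement. The forecast is the massive Gaussian free field on a periodic grid of $L^d$ points, $d\le3$, with fixed physical correlation length, and every diagonal and nearest-neighbour entry of the precision matrix is estimated. The critical ensemble size has order $L$, $L^2/\log L$ and $L^2$ for $d=1,2,3$. At this size, sampling noise lowers the squared mass, and for $d=1$ it also adds a white noise potential. Without boosting, ensembles of smaller order, down to $\log^6L$, give an estimate with unboundedly many negative eigenvalues, and for $d=2,3$ the threshold for positive definiteness is sharp. At the critical size, exactly one diagonal boosting constant restores the correct limit if $d=2,3$, and none does if $d=1$. We derive the consequences for the first analysis step.

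*2020 Mathematics Subject Classification.* 62F12, 62H12, 62M40, 60H25.

*Key words and phrases.* Score matching, ensemble filter, Gaussian Markov random field, grid refinement, random Schrödinger operator.

## 1. Introduction

The filters of Turčičová, Mandel and Eben [18] model the forecast precision matrix as a linear combination of sparse design matrices and obtain the coefficients from the score matching estimator (SME) [9, 5]. For a fixed state dimension, the estimate is consistent as the ensemble size $N$ grows. It need not be positive definite, and in [18] it is stabilized by adding a constant to the diagonal of the normal equations.

The fields in data assimilation usually discretize continuous ones, so it is natural to ask which continuous model the filter uses when the grid is refined. Each equation of the SME involves only a few neighbouring points, which suggests that the ensemble should hardly have to grow with the resolution. However, the analysis inverts the estimated matrix, and the inverse collects errors from all grid points within a correlation length.

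We answer the question for the precision operator $-\Delta+\kappa^2$ on the unit torus of dimension $d\le3$, discretized with $L$ points per side and estimated in the nearest-neighbour model. When $N$ is proportional to $L$, $L^2/\log L$ or $L^2$, for $d=1,2,3$ respectively, the rescaled SME converges to

$$-\Delta+\kappa^2+\frac{b/2-\gamma_d}{\tau}\quad+\quad\text{a white noise potential if } d=1 .$$

Here $\tau$ is the rescaled ensemble size, $b/(N-1)$ is the boosting constant, and $\gamma_d>0$ depends only on $d$. Thus, in one and two dimensions, the unboosted estimator needs an ensemble as large as the state dimension, up to a logarithm. This happens although the model is correct and all its entries are estimated accurately.

The SME of a Gaussian linear precision model was studied in [5], where positive definiteness is obtained for a fixed model and large $N$. The sample size needed for its existence was characterized in [8]. High-dimensional error bounds for penalized versions are in [13, 10], and diagonal amplification is studied in [19]. Positive definiteness is deduced in [10] by comparing the error with the smallest eigenvalue. In our setting, that comparison asks for $N\gg L^4\log L$, even with the spectral norm bound of Lemma 2.2 below. The large-sample efficiency of score matching was related to isoperimetric constants in [12], and score matching was used to learn the couplings of lattice field theories in [16]. Under grid refinement, Chen and Sanz-Alonso [3] showed, for another estimator, that polylogarithmically many samples make the error small relative to the norm of the precision matrix. Such a bound does not control the smallest eigenvalues, on which the filter depends. Other ensemble filters with sparse precision matrices are proposed in [14, 4]. We know of no earlier continuum limit, or sharp resolution-dependent threshold, for the SME.

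Two ideas are borrowed from the theory of random Schrödinger operators. A rapidly varying potential lowers the spectrum at second order, as in the renormalization of the Anderson Hamiltonian [1]. In one dimension, a tridiagonal matrix converges when the partial sums of its potential do, as in [15], and the limit operator is that of [6, 2]. Here the potential is produced by the estimator. It is dependent, it is coupled to random conductances, and it has a bias of the same order as the second-order shift, so even the sign of $\gamma_d$ requires a proof.

Section 2 expands the estimator to second order. Section 3 establishes the continuum limit, and Section 4 applies it to filtering. Section 5 is a discussion, and Appendix A bounds the bias.

## 2. Score matching estimation on a lattice

### 2.1. Notation

Fix $d\in\{1,2,3\}$, $\kappa>0$ and $b\ge0$. The grid is $(\mathbb Z/L\mathbb Z)^d$, with $n=L^d$ sites and $dn$ edges. We write $\mathbf 1_x$ for a coordinate vector, $\mathbf 1$ for the vector of ones, and $\nabla_e=\mathbf 1_y-\mathbf 1_x$ for the edge $e$ from $x$ to $y=x+\mathbf e_j$. The Fourier vectors are $\psi_p(x)=n^{-1/2}e^{ip\cdot x}$, with $p\in(2\pi/L)\mathbb Z^d\cap(-\pi,\pi]^d$.

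Limits are taken as $L\to\infty$. The constants $c,C>0$ do not depend on $L$ or $N$. We put

$$\nu=N-1,\qquad \eta=\sqrt{\log L/\nu},$$

and **assume throughout that $\nu\ge\log^6L$**.

### 2.2. The model and the estimator

The ensemble is an independent normal sample with precision matrix

$$Q=\sum_e\nabla_e\nabla_e^\top+m^2I,\qquad m=\kappa/L .$$

Its eigenvalues are $q(p)=m^2+\sum_j(2-2\cos p_j)$, and its diagonal entry is $q_0=2d+m^2$. Write $\Sigma=Q^{-1}=[g(x-y)]$, $\sigma^2=g(0)$ and $g_1=g(\mathbf e_1)$. Then

$$q_0\sigma^2-1=2dg_1,\tag{1}$$

so the increments $\nabla_e^\top X$ of the field $X$ have variance $(1-m^2\sigma^2)/d\le1$. The Fourier series of $g$ gives

$$g_1\sim\sigma^2\sim c_\kappa L\ \ (d=1),\qquad g_1\sim\sigma^2\sim\frac{\log L}{2\pi}\ \ (d=2),\qquad g_1\to0.0860\ldots\ \ (d=3),$$

where $c_\kappa=\coth(\kappa/2)/(2\kappa)$. In all cases $g_1\asymp\sigma^2$.

The design matrices $A_k$ are $\mathbf 1_x\mathbf 1_x^\top$ for the sites and $\mathbf 1_x\mathbf 1_y^\top+\mathbf 1_y\mathbf 1_x^\top$ for the edges. Their span is denoted by $\mathcal L$. With the sample covariance $S$, the boosted SME of [18] is

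$$\hat Q=\sum_k\hat\beta_kA_k,\qquad \hat\beta=\big([\operatorname{tr}(SA_kA_l)]+\varepsilon I\big)^{-1}[\operatorname{tr}A_k],\qquad \varepsilon=b/\nu .$$

We use the divisor $\nu$ in $S$. Using $N$ in both $S$ and $\varepsilon$ would only multiply $\hat Q$ by $N/\nu$. Equivalently, $\hat Q\in\mathcal L$ solves

$$\operatorname{tr}(AS\hat Q)+\varepsilon\,\mathcal D(A,\hat Q)=\operatorname{tr}A\quad\text{for all }A\in\mathcal L,\tag{2}$$

where $\mathcal D$ is the inner product in which the $A_k$ are orthonormal.

We may take $S=\nu^{-1}\sum_{i=1}^\nu X_iX_i^\top$ with independent $X_i\sim\mathcal N(0,\Sigma)$. Put $E=S-\Sigma$, and call a random variable or vector *linear* if it is a deterministic linear function of $E$.

**Lemma 2.1.**

(a) *For real $A,B$, $\ \nu\,\mathbb E[\operatorname{tr}(AE)\operatorname{tr}(BE)]=\operatorname{tr}(A\Sigma B\Sigma)+\operatorname{tr}(A\Sigma B^\top\Sigma)$.*

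(b) *The largest modulus of polynomially many (in $L$) linear variables with variances at most $a^2/\nu$ is $O_P(a\eta)$.*

(c) *For linear vectors $Y,Z$,*
$$\operatorname{Var}(Y^*Z)\le C\operatorname{tr}(\operatorname{Cov}Y\operatorname{Cov}Z)+C\nu^{-1}\,\mathbb E\|Y\|^2\,\mathbb E\|Z\|^2 .$$

*Proof.* Part (a) is Wick's formula. A linear variable is an average of $\nu$ independent centred quadratic polynomials in normal variables. These are subexponential, and their $L^4$ and $L^2$ norms are comparable [11, Chapters 5, 6]. Bernstein's inequality gives (b). For (c), write $Y^*Z=\nu^{-2}\sum_{i,j}Y_i^*Z_j$. The terms with $i\ne j$ are uncorrelated for different pairs $\{i,j\}$ and give the first summand. The terms with $i=j$ are independent and give the second, by the comparison of norms. ∎

### 2.3. Expansion of the estimator

The normal equations become well conditioned in the basis

$$B_x=\sigma^{-1}\mathbf 1_x\mathbf 1_x^\top,\qquad B_e=\nabla_e\nabla_e^\top$$

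of $\mathcal L$. With $\alpha,\alpha'$ running over sites and edges, define

$$G_{\alpha\alpha'}=\operatorname{tr}(B_\alpha\Sigma B_{\alpha'}),\quad \tilde G_{\alpha\alpha'}=\operatorname{tr}(B_\alpha EB_{\alpha'}),\quad D_{\alpha\alpha'}=\mathcal D(B_\alpha,B_{\alpha'}),\quad \zeta_\alpha=\operatorname{tr}(B_\alpha EQ).$$

By Lemma 2.1(a), $\nu\operatorname{Cov}\zeta=F$, where

$$F_{\alpha\alpha'}=\operatorname{tr}(B_\alpha B_{\alpha'})+\operatorname{tr}(QB_\alpha\Sigma B_{\alpha'}).$$

Each vector $B_\alpha X$ has at most two nonzero entries, and these have bounded variances. Hence $G,\tilde G,D,F$ have bounded range, $G,D,F$ have bounded entries, and the entries of $\tilde G$ have variances $O(1/\nu)$.

The entries of $G$ and $F$ converge as $L\to\infty$. For $d\le2$ this follows from the convergence of $\sigma^2-g(x)$, and then

$$G_{xy}=\delta_{xy},\qquad G_{xe}=O(1/\sigma),\qquad F_{xy}=Q_{xy}+o(1).\tag{3}$$

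Let $\theta_0$ be the coordinate vector of $Q$ in this basis. Put

$$\theta_1=-G^{-1}\zeta,\qquad \theta_2=-G^{-1}(\tilde G\theta_1+\varepsilon D\theta_0),\qquad \Theta_j=\sum_\alpha\theta_{j,\alpha}B_\alpha .$$

**Lemma 2.2.** *We have $cI\preceq G\preceq CI$, and the entries of $G^{-1}$ decay exponentially, uniformly in $L$. With probability tending to one, $\hat Q$ exists and $\hat Q=Q+\Theta_1+\Theta_2+\Theta_3$, where*

$$\|\theta_j\|_\infty=O_P(\eta^j),\qquad \|\Theta_j\|=O_P(\eta^j),\qquad j=1,2,3 .$$

*Proof.* For a coefficient vector $a$, we have $a^\top Ga=\sum_xV_x$, where

$$V_x=\operatorname{Var}\Big(a_xX_x/\sigma+\sum_{y\sim x}a_{xy}(X_x-X_y)\Big).$$

Since $\Sigma\succeq cI$, we get $V_x\ge c\sum_{y\sim x}a_{xy}^2$. The triangle inequality gives $|a_x|\le V_x^{1/2}+\sum_{y\sim x}|a_{xy}|$. Thus $G\succeq cI$.

In the series $G^{-1}=C^{-1}\sum_j(I-G/C)^j$, the $j$-th term has range $O(j)$ and geometrically small norm. This proves the decay, and so $G^{-1}$ is bounded on $\ell^\infty$. By Lemma 2.1(b), the entries of $\zeta$ and $\tilde G$ are uniformly $O_P(\eta)$. This bounds $\theta_1$ and $\theta_2$. Finally, (2) is equivalent to

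$$(G+\tilde G+\varepsilon D)\theta_3=-\tilde G\theta_2-\varepsilon D(\theta_1+\theta_2),$$

and $\varepsilon=O(\eta^2)$. ∎

In particular, $\operatorname{Cov}\theta_1\preceq CI/\nu$. For every $A\in\mathcal L$,

$$\operatorname{tr}(A\Sigma\Theta_1)=-\operatorname{tr}(AEQ),\qquad \operatorname{tr}(A\Sigma\Theta_2)=-\operatorname{tr}(AE\Theta_1)-\varepsilon\mathcal D(A,Q).\tag{4}$$

Also, $\nu\,\mathbb E[\operatorname{tr}(AE)\zeta_\alpha]=2\operatorname{tr}(B_\alpha\Sigma A)$, so that

$$\nu\,\mathbb E[\operatorname{tr}(AE)\,\Theta_1]=-2A .\tag{5}$$

### 2.4. The bias

Let $T=n^{-1}\operatorname{tr}(G^{-1}F)$. It converges by Lemma 2.2, and we define

$$\mu_d=2(d+1)-\frac{\lim T}{2d}.$$

**Lemma 2.3.** *We have $\nu\,\mathbb E\Theta_2=\omega Q+\mu I$, where*

$$\mu g_1\to b/2+\mu_d,\qquad \omega=2(d+1)-bq_0-\mu\sigma^2=O(1).$$

*For a deterministic vector $a$ with $\|a\|_\infty\le1$, $\ \operatorname{Var}(a^*\theta_2)\le C\nu^{-2}(n+n^2/\nu)$.*

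*Proof.* The matrix $\mathbb E\Theta_2\in\mathcal L$ is invariant under the symmetries of the grid, so it is a combination of $Q$ and $I$. By (5), $\nu\,\mathbb E\operatorname{tr}(E\Theta_1)=-2\dim\mathcal L=-2(d+1)n$. Moreover, $\nu\,\mathbb E\operatorname{tr}(QE\Theta_1)=\nu\,\mathbb E\,\zeta^\top\theta_1=-nT$. Taking $A=I$ and $A=Q$ in (4), we obtain

$$\omega+\mu\sigma^2=2(d+1)-bq_0,\qquad \omega q_0+\mu=T-b(q_0^2+d).$$

With (1), this gives $2dg_1\mu=2(d+1)q_0-T+bd$. For the variance, apply Lemma 2.1(c) to $Y=\tilde GG^{-1}a$ and $Z=\theta_1$, noting that $\mathbb E\|Y\|^2\le Cn/\nu$. ∎

**Lemma 2.4.** *We have $\mu_1=1/2$, $\mu_2<1$ and $\mu_3<0.84$.*

The proof is in Appendix A.

### 2.5. The random potential

In this subsection $d=2,3$. The row sums $v=\Theta_1\mathbf 1=(\theta_{1,x}/\sigma)_x$ form a stationary field. Define

$$\Gamma(p)=\nu\sum_x\operatorname{Cov}(v_0,v_x)\cos(p\cdot x),\qquad \rho(K)=\frac1n\sum_{|p|>K/L}\frac{\Gamma(p)}{q(p)},\qquad K_0=\log^5L,$$

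where $x$ ranges over a centred box. By Lemma 2.2, $\Gamma$ and its first two derivatives are $O(\sigma^{-2})$.

**Lemma 2.5.** *We have $\Gamma(0)\sim1/(dg_1^2)$. The limit $\rho_d=\lim g_1\rho(K_0)$ exists, with $\rho_2=3/2$ and $\rho_3\ge6/7$. Moreover, $\lim_{a\downarrow0}\lim_Lg_1\rho(aL)$ equals $1$ for $d=2$ and $\rho_3$ for $d=3$.*

*Proof.* Let $\omega'Q+\mu'I$ be the average of $\Theta_1$ over the symmetries of the grid. Taking $A=I$ and $A=Q$ in (4) and using (1), we find

$$2dg_1n\mu'=\operatorname{tr}\big(E(Q^2-q_0Q)\big).$$

The right side has variance $2\nu^{-1}\operatorname{tr}(Q-q_0I)^2=4dn/\nu$. The spatial average of $v$ is $\mu'+m^2\omega'$. Here $\omega'$ is the average of the $\theta_{1,e}$, so its variance is $O(1/(n\nu))$. Since $m^2g_1\to0$, the formula for $\Gamma(0)$ follows.

Let $d=2$. By (3), $\sigma^2\Gamma(p)-q(p)\to0$ uniformly. As $\Gamma$ is even, $\sigma^2|\Gamma(p)-\Gamma(0)|\le C|p|^2$. Split $\Gamma=(\Gamma-\Gamma(0))+\Gamma(0)$. By bounded convergence, the first part contributes $1$ to $\lim g_1\rho(K_0)$. The second contributes $1/2$, because $n^{-1}\sum_{|p|>K_0/L}1/q(p)=\sigma^2-O(\log K_0)$. For $K=aL$, the second part tends to zero, and the limit of the first tends to $1$ as $a\downarrow0$.

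Let $d=3$. Then $\Gamma$ converges uniformly, and the singularity of $1/q$ is integrable. Hence the limits exist and $\rho_3=\lim g_1\nu\,\mathbb E[v^\top\Sigma v]/n$. Put $u_x=\sum_{y\sim x}E_{xy}$. By (5), $\nu\,\mathbb E[u_xv_x]=-6$. With the adjacency matrix $\mathsf A=q_0I-Q$, Wick's formula gives

$$\nu\operatorname{Cov}(u_0,u_x)=g(x)\,\mathsf A^2g(x)+(\mathsf Ag(x))^2 .$$

Up to $o(1)$, this is $36g_1(\sigma^2+g_1)$ at $x=0$ and $72g_1^2-g_1$ at a neighbour of $0$. Since $\sigma^2-g_1\to1/6$, we get $\nu\,\mathbb E[u^\top Qu]/n=42g_1+o(1)$. The inequality $(\mathbb E\,u^\top v)^2\le\mathbb E[u^\top Qu]\,\mathbb E[v^\top\Sigma v]$ now yields $36\le42\rho_3$. ∎

## 3. The continuum limit of the SME

Put $\rho_1=1$ and

$$\gamma_d=\rho_d-\mu_d,\qquad \tau_L=\nu g_1/L^2 .$$

The constant $\gamma_d$ depends only on $d$. By Lemmas 2.4 and 2.5,

$$\gamma_1=1/2,\qquad \gamma_2>1/2,\qquad \gamma_3>0 .$$

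For $\tau\in(0,\infty]$, let $s=(b/2-\gamma_d)/\tau$. On the unit torus, define

$$\mathcal H=-\Delta+\kappa^2+s\quad(d=2,3),\qquad \mathcal H=-\frac{d^2}{dt^2}+\kappa^2+s+\frac{\dot W}{\sqrt{c_\kappa\tau}}\quad(d=1),$$

where $W$ is a standard Brownian motion. For $d=1$, this means the operator of the form

$$\mathcal E(f)=\int_0^1f'^2+Y(1)f(1)^2-2\int_0^1Yff',\qquad Y(t)=(\kappa^2+s)t+\frac{W(t)}{\sqrt{c_\kappa\tau}},\tag{6}$$

on the periodic space $H^1$. The last two terms are bounded by $C\|Y\|_\infty\|f\|_{L^2}\|f\|_{H^1}$, so $\mathcal H$ is bounded below and has compact resolvent. If $\tau<\infty$, splitting off $tW(1)$ from $W$ gives

$$\mathcal H=\mathcal H^\circ+\xi I,\tag{7}$$

where $\xi$ is a nondegenerate normal variable independent of $\mathcal H^\circ$. In particular, for $d=1$ the operator $\mathcal H$ is almost surely invertible.

Eigenvalues are listed in increasing order. For a function $\varphi$ on the torus, $\varphi^L$ is the vector $(\varphi(x/L))_x$.

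**Theorem 3.1 (Continuum limit).** *Assume that $\tau_L\to\tau\in(0,\infty]$. Then, jointly in distribution:*

(a) *$L^2\lambda_j(\hat Q)\to\lambda_j(\mathcal H)$ for every fixed $j$.*

(b) *If $d=1$ or $\mathcal H$ is invertible, then for all continuous real $\varphi_1,\varphi_2$,*
$$n^{-1}(\varphi_1^L)^\top(L^2\hat Q)^{-1}\varphi_2^L\to\langle\varphi_1,\mathcal H^{-1}\varphi_2\rangle_{L^2}.$$

**Theorem 3.2 (Small ensembles).** *Assume that $b=0$, $\nu\ge\log^6L$ and $\tau_L\to0$. Then the number of negative eigenvalues of $\hat Q$ tends to infinity in probability.*

### 3.1. Dimensions two and three

We eliminate the high frequencies. For $K_0\le K\le L$, let $P$ be the orthogonal projection onto the modes $|p|>K/L$. For $|p|,|p'|\le K_0/L$, define

$$\Xi_{pp'}=\psi_p^*\big(\Theta_1+\Theta_2-\Theta_1P\Sigma\Theta_1\big)\psi_{p'}-\delta_{pp'}\frac{\mu-\rho(K)}{\nu}.$$

**Lemma 3.3.** *Uniformly in $p,p'$,*

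$$\nu\sigma^2\big(\mathbb E|\Xi_{pp'}|^2\big)^{1/2}\le C\Big(\sqrt{\frac\nu n}+\frac{\sigma^2}{\sqrt\nu}+\frac{\sigma L}{K\sqrt n}+\frac{\sigma^3K_0}{L}\Big).$$

*Proof.* We have $|\psi_p^*B_x\psi_{p'}|=1/(n\sigma)$ and $|\psi_p^*B_e\psi_{p'}|\le(K_0/L)^2/n$. By Lemma 2.5,

$$\mathbb E|\psi_p^*\Theta_1\psi_{p'}|^2\le\frac{C\big(\Gamma(p-p')+(K_0/L)^4\big)}{n\nu}\le\frac{C}{\sigma^4n\nu}.$$

By Lemma 2.3, $\psi_p^*\Theta_2\psi_{p'}$ has mean $\delta_{pp'}(\mu+\omega q(p))/\nu$. Its standard deviation is at most $C(\sigma\nu)^{-1}(n^{-1/2}+\nu^{-1/2})$.

The third term is $Y_p^*Y_{p'}$, with $Y_p=P\Sigma^{1/2}\Theta_1\psi_p$. Write $\Theta_1\psi_p=v\psi_p+r_p$, where the product is pointwise and $r_p$ comes from the edges. These two parts have covariances at most $CI/(n\nu\sigma^2)$ and $C|p|^2I/(n\nu)$. Therefore $\operatorname{Cov}Y_p\preceq CP\Sigma/(n\nu\sigma^2)$ and $\mathbb E\|Y_p\|^2\le C/\nu$. Since $\operatorname{tr}(P\Sigma^2)\le C(L/K)^2n\sigma^2$, Lemma 2.1(c) bounds the standard deviation of $Y_p^*Y_{p'}$ by

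$$C\Big(\frac{L}{K\sqrt n\,\nu\sigma}+\nu^{-3/2}\Big).$$

Its mean vanishes for $p\ne p'$, by translation invariance. For $p=p'$, we have

$$\mathbb E\|P\Sigma^{1/2}(v\psi_p)\|^2=\frac1{n\nu}\sum_{|k|>K/L}\frac{\Gamma(k-p)}{q(k)}=\frac{\rho(K)+O(|p|)}{\nu},$$

and $\mathbb E\|P\Sigma^{1/2}r_p\|^2\le C|p|^2\sigma^2/\nu$. Thus $\nu\,\mathbb E\|Y_p\|^2=\rho(K)+O(\sigma K_0/L)$. Adding the estimates proves the lemma. ∎

*Proof of Theorem 3.1 for $d=2,3$.* Put $\ell=\log L$, $K=K_0$, $P_0=I-P$ and $\|f\|_Q^2=f^*Qf$. Since $\tau_L\ge c$, we have $\eta\le C\ell/L$.

Let $u=\Sigma v$. Then $\mathbb E[u^\top Qu]=\nu^{-1}\sum_p\Gamma(p)/q(p)\le Cn/\nu$. By translation invariance, all the variables $\nabla_e^\top u$ and $mu_x$ have variances at most $C/\nu$. They are therefore uniformly $O_P(\eta)$. Now

$$\sum_xv_x\bar f_xh_x=\sum_e(\nabla_e^\top u)\,\nabla_e^\top(\bar fh)+m^2\sum_xu_x\bar f_xh_x .$$

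The edge part of $f^*\Theta_1h$ is at most $\|\theta_1\|_\infty\|f\|_Q\|h\|_Q$. Hence, uniformly in $f$ and $h$,

$$|f^*\Theta_1h|\le O_P(\eta)\big(\|f\|\,\|h\|_Q+\|f\|_Q\|h\|\big).\tag{8}$$

Put $V_j=\Sigma^{1/2}\Theta_j\Sigma^{1/2}$. We have $\|\Sigma^{1/2}\|\le CL$ and $\|\Sigma^{1/2}P\|\le CL/K_0$. So (8) and Lemma 2.2 give

$$\|V_1\|=O_P(\ell),\qquad \|PV_1P\|+\|V_2P\|+\|V_3\|=O_P(\ell^2/K_0).$$

Fix a real $z$ such that $\mathcal H+z$ is invertible, and let

$$J=\Sigma^{1/2}(\hat Q+zL^{-2}I)\Sigma^{1/2}=I+zL^{-2}\Sigma+V_1+V_2+V_3 .$$

Then $PJP=P+O_P(\ell^2/K_0)$ and $P_0JP=P_0V_1P+O_P(\ell^2/K_0)$. The Schur complement of the block $PJP$ is thus

$$P_0\big(I+zL^{-2}\Sigma+V_1+V_2-V_1PV_1\big)P_0+O_P(\ell^4/K_0).\tag{9}$$

By Lemma 3.3 and $\nu\sigma^2\ge cL^2$, the quantity $L^2(\mathbb E|\Xi_{pp'}|^2)^{1/2}$ is $O(\ell^{-1/2})$ for $d=2$ and $O(L^{-1/2})$ for $d=3$. The sum $L^{-2}\sum_{|p|\le K_0/L}1/q(p)$ is $O(\log K_0)$ and $O(K_0)$, respectively. Hence the Frobenius norm of $[\Xi_{pp'}/\sqrt{q(p)q(p')}]$ is $o_P(1)$. Since $L^2(\mu-\rho(K_0))/\nu\to s$, the matrix (9) equals

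$$P_0\big(I+(z+s)L^{-2}\Sigma\big)P_0+o_P(1).$$

For large $L$, this diagonal matrix has a bounded inverse on the range of $P_0$, and it has as many negative eigenvalues as $\mathcal H+z$. By additivity of inertia, $L^2\hat Q+zI$ is invertible and has that many negative eigenvalues, with probability tending to one. Varying $z$ proves (a).

For (b), take $z=0$. By block inversion, $\|J^{-1}\|=O_P(\ell^2)$, and $P_0J^{-1}P_0$ is the inverse of (9). In $(L^2\hat Q)^{-1}=L^{-2}\Sigma^{1/2}J^{-1}\Sigma^{1/2}$, each block involving $P$ is $O_P(\ell^2/K_0)$. It follows that

$$\|(L^2\hat Q)^{-1}-(L^2Q+sI)^{-1}\|\to0$$

in probability. This gives (b) for trigonometric polynomials, and then for continuous functions by approximation. ∎

*Proof of Theorem 3.2 for $d=2,3$.* By Lemmas 2.3–2.5, we can fix $a\in(0,1)$ such that $g_1(\mu-\rho(aL))\to-\delta<0$. Take $K=aL$ and a fixed finite set of integer vectors $k$. For $p=2\pi k/L$, put

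$$f_p=\psi_p-P\Sigma\Theta_1\psi_p .$$

Now $\|P\Sigma\|\le C$, so expansion gives

$$f_p^*\hat Qf_{p'}=\delta_{pp'}\Big(q(p)+\frac{\mu-\rho(aL)}\nu\Big)+\Xi_{pp'}+O_P(\eta^3).$$

Multiply by $\nu g_1$. We have $\nu g_1q(p)=O(\tau_L)\to0$. Also $\nu g_1\eta^3\to0$, because $\nu\ge\log^6L$, and $\nu g_1\Xi_{pp'}\to0$ by Lemma 3.3. Thus $\nu g_1[f_p^*\hat Qf_{p'}]\to-\delta I$ in probability. The size of this matrix is arbitrary. ∎

### 3.2. Dimension one

Here the diagonal equations in (2) allow an exact change of variables. Label the edge $e=(x,x+1)$ by $x$. Let $c_e=-\hat Q_{x,x+1}$, and put

$$w_x=\sqrt{S_{xx}}/\sigma,\qquad U_x=w_x(\hat Qw)_x,\qquad Y_L(t)=L\sum_{1\le x\le tL}U_x .$$

Uniformly, $c_e=1+O_P(\eta)$ and $w_x=1+O_P(\eta)$. For every real vector $f$,

$$(wf)^\top\hat Q(wf)=\sum_{e=(x,x+1)}c_ew_xw_{x+1}(f_{x+1}-f_x)^2+\sum_xU_xf_x^2 .\tag{10}$$

**Lemma 3.4.** *There are processes $W_L$, converging in law to $W$ in the uniform topology, such that uniformly on $[0,1]$*

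$$Y_L(t)=\kappa^2t+\frac1{\tau_L}\Big(\frac{b-1}2\,t+o_P(1)\Big)+\frac{W_L(t)+o_P(1)}{\sqrt{c_\kappa\tau_L}} .$$

*Proof.* Equation (2) with $A=\mathbf 1_x\mathbf 1_x^\top$ reads $\sum_y\hat Q_{xy}S_{xy}=1-\varepsilon\hat Q_{xx}$. Consequently,

$$\sigma^2U_x=1-\varepsilon\hat Q_{xx}-\frac12\sum_{e\ni x}c_et_e,\qquad t_e=\nabla_e^\top S\nabla_e-\big(\sqrt{S_{x+1,x+1}}-\sqrt{S_{xx}}\big)^2,\tag{11}$$

where $e=(x,x+1)$ in the definition of $t_e$. Put

$$Z_{ee'}=\nabla_e^\top E\nabla_{e'},\qquad \chi_e=\frac{E_{x+1,x+1}-E_{xx}}{2\sigma},\qquad a=1-m^2\sigma^2 .$$

The increments of $X$ have covariance $I-m^2\Sigma\preceq I$, with entries $\delta_{ee'}+O(1/L)$. Each of $Z_{ee}$, $Z_{e,e+1}$ and $\chi_e$ is the sampling error of the product of an increment and a normal variable of variance at most one. By Lemma 2.1(a) and Schur's bound for entrywise products, each of these three vectors has covariance at most $2I/\nu$. Also,

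$$\nu\,\mathbb E\chi_e^2=(\sigma^4-g_1^2)/\sigma^2\to1 .$$

The square in (11) is $4\chi_e^2/(w_x+w_{x+1})^2$. Hence, uniformly in $e$,

$$c_et_e=a+\big[a\theta_{1,e}+Z_{ee}\big]+\big[a\theta_{2,e}+\theta_{1,e}Z_{ee}-\chi_e^2\big]+O_P(\eta^3).\tag{12}$$

Consider the first bracket. Up to $O(1/\sigma)$ in norm, $G$ is diagonal, with entries $1$ on sites and $2$ on edges. So the vector $(a\theta_{1,e}+\zeta_e/2)$ has covariance at most $CI/(L\nu)$. By Lemma 2.1(b), its partial sums are uniformly $O_P(\eta)$. Since $\zeta_e=q_0Z_{ee}-Z_{e,e+1}-Z_{e-1,e}$, the first bracket summed over $1\le e\le j$ equals

$$M_j+O_P(\eta),\qquad M_j=\sum_{e=1}^jZ_{e,e+1}.$$

Wick's formula gives $\nu\operatorname{Cov}(M_j,M_k)=\min(j,k)+O(1)$. Put $W_L(t)=-\sqrt{\nu/L}\,M_{\lfloor tL\rfloor}$. Its finite-dimensional laws converge to those of $W$, by Lyapunov's theorem applied to the $\nu$ ensemble members. Tightness follows from $\mathbb E(M_j-M_k)^4\le C|j-k|^2/\nu^2$. Both steps use the comparison of $L^4$ and $L^2$ norms.

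Consider the second bracket. Lemmas 2.3 and 2.4 give $\nu\,\mathbb E\theta_{2,e}=\omega\to7/2-5b/2$, and (5) gives $\nu\,\mathbb E[\theta_{1,e}Z_{ee}]=-2$. The mean of the bracket is therefore $(1/2-5b/2+o(1))/\nu$. By Lemmas 2.1(c) and 2.3, each partial sum has variance at most $C(L/\nu)^2(1/L+1/\nu)$. Apply Chebyshev's inequality at $\lceil\log^2L\rceil$ equally spaced values of $j$. Between two of them, the sum changes by $O_P(\eta^2L/\log^2L)$. Thus the centred partial sums are uniformly $o_P(L/\nu)$.

Finally, $\varepsilon\hat Q_{xx}=(2b+o_P(1))/\nu$ and $L\eta^3=o(L/\nu)$. The boundary terms in the sum of (11) are $O_P(\eta)$. We obtain

$$\sigma^2\sum_{x=1}^jU_x=j\Big(m^2\sigma^2+\frac{b-1}{2\nu}\Big)-M_j+o_P(L/\nu)+O_P(\eta).$$

Multiply by $L/\sigma^2$, and use $\eta=o(\sqrt{L/\nu})$ and $\sigma^2\sim g_1\sim c_\kappa L$. ∎

*Proof of Theorems 3.1 and 3.2 for $d=1$.* Identify a grid vector $f$ with its periodic piecewise linear interpolant. Put

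$$\mathsf a_L(f)=n^{-1}(wf)^\top L^2\hat Q\,(wf),\qquad \mathsf m_L(f)=n^{-1}\|wf\|^2 .$$

By (10) and summation by parts,

$$\mathsf a_L(f)=(1+O_P(\eta))\int f'^2+Y_L(1)f(1)^2-2\int Y_Lff',\qquad \mathsf m_L(f)=\int f^2+o_P(1)\|f\|_{H^1}^2 .$$

If $b=0$ and $\tau_L\to0$, then $\tau_LY_L(t)\to-t/2$ uniformly. Hence $\tau_L\mathsf a_L(f)=-\frac12\int f^2+o_P(1)\|f\|_{H^1}^2$. With probability tending to one, this form is negative definite on the interpolants of any fixed finite-dimensional space of trigonometric polynomials. This proves Theorem 3.2.

If $\tau_L\to\tau>0$, then $Y_L\to Y$ in law. By Skorokhod's representation, we may assume that this convergence and that of the error terms hold almost surely. Then $\mathsf a_L(f)=\mathcal E(f)+o(1)\|f\|_{H^1}^2$.

Choose $z$ so that $\mathcal E+z\|\cdot\|_{L^2}^2$ is an equivalent inner product on $H^1$. In this inner product, the compact operator $\mathcal K=(\mathcal H+z)^{-1}$ represents the $L^2$ form, and $I-z\mathcal K$ represents $\mathcal E$. The orthogonal projections $\Pi_L$ onto the piecewise linear functions tend strongly to $I$. So $\Pi_L\mathcal K\Pi_L\to\mathcal K$ in norm.

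On the kernel of $\Pi_L$, extend the operator representing $\mathsf a_L$ by the identity and the one representing $\mathsf m_L$ by zero. The extended operators converge in norm to $I-z\mathcal K$ and $\mathcal K$. The numbers $(L^2\lambda_j(\hat Q)+z)^{-1}$ are the nonzero eigenvalues of $\mathsf m_L$ relative to $\mathsf a_L+z\mathsf m_L$, and (a) follows. For (b), note that $I-z\mathcal K$ is almost surely invertible, and that $n^{-1}(\varphi^L)^\top(wf)=\int\varphi f+o(1)\|f\|_{H^1}$. ∎

### 3.3. Positive definiteness

**Corollary 1.** *Let $b=0$ and $\nu\ge\log^6L$.*

(a) *For $d=2,3$, the probability that $\hat Q$ is positive definite tends to $1$ if $\liminf\tau_L>\gamma_d/\kappa^2$, and to $0$ if $\limsup\tau_L<\gamma_d/\kappa^2$.*

(b) *For $d=1$ and $\tau_L\to\tau$, it tends to $0$ if $\tau=0$, to $1$ if $\tau=\infty$, and otherwise to $\mathbb P(\lambda_1(\mathcal H)>0)\in(0,1)$.*

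*Proof.* Apply Theorems 3.1 and 3.2 along subsequences on which $\tau_L$ converges in $[0,\infty]$. For (b), use also (7). ∎

In two dimensions, the threshold is thus $N\sim2\pi\gamma_2\,n/(\kappa^2\log L)$.

**Remark 1.** Minimizing the score matching loss over the positive semidefinite matrices in $\mathcal L$ does not avoid the threshold. The loss is strictly convex, so the constrained minimizer is singular whenever $\hat Q$ is not positive definite.

## 4. Filtering

Consider an analysis step whose forecast ensemble is the sample of Section 2.2. This is the first step of the ensemble filters of [18] when the initial precision is $Q$, the dynamics is the identity and there is no model error.

Fix continuous real functions $\varphi_1=1,\varphi_2,\dots,\varphi_k$ and a positive definite observation covariance $R$. Let the observation operator $H$ have rows $L^{-1}n^{-1/2}(\varphi_i^L)^\top$. These are spatial averages of the field in physical units, $L^{d/2-1}X$. The analysis precision and the gain in observation space are

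$$\hat Q^a=\hat Q+H^\top R^{-1}H,\qquad \hat{\mathcal G}=H(\hat Q^a)^{-1}H^\top R^{-1}.$$

For data $y$, the observed part of the analysis mean is $H\bar X+\hat{\mathcal G}(y-H\bar X)$. The exact Kalman gain converges to

$$\mathcal G_0=\mathcal C_0(\mathcal C_0+R)^{-1},\qquad \mathcal C_0=\big[\langle\varphi_i,(-\Delta+\kappa^2)^{-1}\varphi_j\rangle\big].$$

**Theorem 4.1.**

(a) *Let $\tau_L\to\tau\in(0,\infty]$. For $d=2,3$, assume also that $\kappa^2+s>0$. Then*
$$\hat{\mathcal G}\to\mathcal C(\mathcal C+R)^{-1}\quad\text{in distribution},\qquad \mathcal C=\big[\langle\varphi_i,\mathcal H^{-1}\varphi_j\rangle\big].$$
*The limit equals $\mathcal G_0$ if $\tau=\infty$, or if $d\ge2$ and $b=2\gamma_d$. In every other case it differs from $\mathcal G_0$ almost surely.*

(b) *Under the assumptions of Theorem 3.2, $\hat Q^a$ has a negative eigenvalue with probability tending to one. The Gaussian resampling step of [18, Algorithm 1] is then undefined.*

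*Proof.* With $\hat{\mathcal C}=H\hat Q^{-1}H^\top$, the Woodbury identity gives $\hat{\mathcal G}=\hat{\mathcal C}(\hat{\mathcal C}+R)^{-1}$. By Theorem 3.1(b), $\hat{\mathcal C}\to\mathcal C$. The map $\mathcal C\mapsto\mathcal C(\mathcal C+R)^{-1}=I-R(\mathcal C+R)^{-1}$ is continuous and injective where it is defined.

If $\mathcal H$ is deterministic, then $\mathcal C\succeq0$ and $\mathcal C_{11}=1/(\kappa^2+s)$. Hence $\mathcal C=\mathcal C_0$ exactly when $s=0$.

If $d=1$ and $\tau<\infty$, condition on $\mathcal H^\circ$ in (7). Both $\det(\mathcal C+R)$ and $\mathcal C_{11}-\kappa^{-2}$ are meromorphic in $\xi$ and have nonzero limits as $\xi\to+\infty$. They are therefore almost surely nonzero. This proves (a).

Part (b) follows from Theorem 3.2, since adding a matrix of rank at most $k$ removes at most $k$ negative eigenvalues. ∎

**Remark 2.** The unregularized Ensemble Kalman filter uses the $k\times k$ Wishart matrix $HSH^\top$ in place of $\hat{\mathcal C}$. Its gain in observation space converges to $\mathcal G_0$ whenever $N\to\infty$, however slowly. For these observations, the correct Markov structure, imposed by unboosted score matching, raises the required ensemble size from any diverging sequence to a power of $L$.

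## 5. Discussion and conclusion

The entries of the SME are accurate to $O_P(\sqrt{\log L/N})$, but the large-scale behaviour of its inverse is governed by $\tau_L$. The shift $-\gamma_d/\tau$ is the balance of the bias $\mu_d$ and the second-order effect $\rho_d$ of the noise, and the noise prevails in all three dimensions.

This gives a precise role to the diagonal boosting used in [18]. In two and three dimensions, $\varepsilon=2\gamma_d/(N-1)$, in the units of Section 2.2, cancels the shift for every $\tau>0$ and every $\kappa$. At the critical size, a smaller $b$ lowers the squared mass and a larger one raises it. In one dimension, $b=1$ removes the shift but leaves the white noise.

The results concern one constant-coefficient field, the nearest-neighbour model with free entries, and a single analysis step. They do not cover ensembles smaller than $\log^6L$, wider stencils, or smooth parametrizations of the coefficients such as the spline models suggested in [18]. How far below the critical size the correctly boosted estimator remains consistent is open.

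## Appendix A. Proof of Lemma 2.4

For $d=1$, the matrix $G$ tends to a diagonal matrix with entries $1$ on sites and $2$ on edges. Also $F_{xx}\to2$ and $F_{ee}\to10$. So $T\to7$ and $\mu_1=1/2$.

Let $d=2,3$. The complexification of $\mathcal L$ splits into subspaces indexed by $p$, which are orthogonal for both $G$ and $F$. The subspace with index $p$ consists of the matrices with $A\psi_k=f(k)\psi_{k+p}$, where $f$ is a linear combination of $1$ and

$$\phi_j(k)=2\cos(k_j+p_j/2),\qquad j=1,\dots,d .$$

Put

$$c_j=\cos(p_j/2),\quad t_j=c_j^2,\quad t=\sum_jt_j,\quad h=\sum_jc_j\phi_j,\quad \langle f\rangle=\frac1n\sum_k\frac{f(k)}{q(k)} .$$

We have $q(k)+q(k+p)=2q_0-2h(k)$. On this subspace, the forms $G$ and $F$ are therefore $n\langle|f|^2\rangle$ and $n\langle(2q_0-2h)|f|^2\rangle$.

Let $g_0=\sigma^2$, $r=g_1/g_0$ and $\bar\phi_j=\phi_j-2rc_j$, so that $\langle\bar\phi_j\rangle=0$. Taking the trace in the basis $1,\bar\phi_1,\dots,\bar\phi_d$ gives

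$$\mu_d=\frac1d\lim\operatorname{avg}_p\big[2rt+\operatorname{tr}(\mathsf G^{-1}\mathsf M)\big],\qquad \mathsf G=[\langle\bar\phi_j\bar\phi_l\rangle],\quad \mathsf M=[\langle h\bar\phi_j\bar\phi_l\rangle].\tag{13}$$

Under the limiting average, the $t_j\in[0,1]$ are independent, with mean $1/2$ and variance $1/8$.

Write $g_2,g_3,g_{11},g_{21},g_{111}$ for the values of $g$ at $2\mathbf e_1$, $3\mathbf e_1$, $\mathbf e_1+\mathbf e_2$, $2\mathbf e_1+\mathbf e_2$ and $\mathbf e_1+\mathbf e_2+\mathbf e_3$. For $d=2$ the last one cancels from the formulas, and we set $g_{111}=g_{21}$. The moments are

$$\langle\phi_1\rangle=2g_1c_1,\qquad \langle\phi_1^2\rangle=2g_0+2g_2(2t_1-1),\qquad \langle\phi_1\phi_2\rangle=4g_{11}c_1c_2,$$

$$\langle\phi_1^3\rangle=c_1\big(6g_1+2g_3(4t_1-3)\big),\quad \langle\phi_1^2\phi_2\rangle=4c_2\big(g_1+g_{21}(2t_1-1)\big),\quad \langle\phi_1\phi_2\phi_3\rangle=8g_{111}c_1c_2c_3 .$$

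They give

$$\mathsf G_{jl}=\delta_{jl}(u_0-u_1t_j)+u_2c_jc_l,$$

$$\mathsf M_{jl}=\delta_{jl}\big[(a_0-a_1t_j)(t-t_j)-a_2t_j-a_3t_j^2\big]+c_jc_l\big[z_0+z_1t+z_2(t_j+t_l)\big],$$

with the coefficients in Table 1.

**Table 1.** The coefficients and their limits. For $d=3$ they are multiplied by $6$, which does not affect (13), and rounded.

| | Definition | $d=2$ | $d=3$ |
|---|---|---|---|
| $u_0$ | $2(g_0-g_2)$ | $2-4/\pi$ | $2.5181$ |
| $u_1$ | $4(g_{11}-g_2)$ | $4-12/\pi$ | $0.2953$ |
| $u_2$ | $4(g_{11}-rg_1)$ | $2-4/\pi$ | $0.6212$ |
| $a_0$ | $4(g_1-g_{21})$ | $8/\pi-2$ | $1.2032$ |
| $a_1$ | $8(g_{111}-g_{21})$ | $0$ | $0.3670$ |
| $a_2$ | $2g_1+6g_3-8g_{21}$ | $88/\pi-28$ | $0.2997$ |
| $a_3$ | $16g_{21}-8g_3-8g_{111}$ | $36-112/\pi$ | $0.0355$ |
| $z_0$ | $2a_0-4ru_0$ | $32/\pi-12$ | $-1.0237$ |
| $z_1$ | $8(g_{111}-2rg_{11}+r^2g_1)$ | $0$ | $0.7665$ |
| $z_2$ | $2ru_1-a_1$ | $8-24/\pi$ | $-0.1660$ |

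*The case $d=2$.* Here $r\to1$. The table uses the values of the potential kernel [17, Section 15]: at the indices $1,11,2,21,3$, the difference $4(g_0-g)$ tends to

$$1,\quad 4/\pi,\quad 4-8/\pi,\quad 8/\pi-1,\quad 17-48/\pi .$$

In the limit, $\mathsf G_{11}=u_0+a_0t_1$ and $\mathsf G_{12}=u_0c_1c_2$, while

$$\mathsf M_{11}=a_0t_2-2u_0t_1-(64/\pi-20)\,t_1(1-t_1),\qquad \mathsf M_{12}=-c_1c_2\big(2a_0+z_2(2-t)\big).$$

The entries with indices $22$ are symmetric to these. Drop the last term of $\mathsf M_{11}$ and of $\mathsf M_{22}$, which is nonpositive. Since $t_1t_2(2-t)\le t/4$, we get

$$\begin{aligned}\det\mathsf G\cdot\operatorname{tr}(\mathsf G^{-1}\mathsf M)&\le(u_0a_0-2u_0^2)t+a_0^2(t_1^2+t_2^2)+2u_0z_2t_1t_2(2-t)\\&\le\big(u_0a_0-2u_0^2+a_0^2+u_0z_2/2\big)t\le-0.22\,t .\end{aligned}$$

The term $2rt$ in (13) has average $2$, so $\mu_2<1$.

*The case $d=3$.* The Green function of the cubic lattice is known in closed form [7]. At the indices $0,1,11,111,2,21,3$, the limits of $6g$ are, to five decimals,

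$$1.51639,\quad0.51639,\quad0.33115,\quad0.26147,\quad0.25734,\quad0.21559,\quad0.16527 .$$

Hence $3r<1.022$, $\mathsf G\succeq2.22I+0.62cc^\top$ and $\mathsf G_{jj}\le2.85$. It follows that

$$\frac1{2.85}\le(\mathsf G^{-1})_{jj}\le\frac1{2.22},\qquad 0\le c^\top\mathsf G^{-1}c\le\frac{t}{2.22+0.62t}<0.736 .$$

We bound the three parts of $\mathsf M$ in turn. The diagonal part contributes to the average of $\operatorname{tr}(\mathsf G^{-1}\mathsf M)$ at most

$$\frac{3(a_0-a_1/2)}{2.22}-\frac{1.5\,a_2}{2.85}<1.222 .$$

The part with $z_2$ contributes $2z_2\sum_jt_jc_j(\mathsf G^{-1}c)_j\le0$. Indeed, $\mathsf G^{-1}c$ is a positive multiple of the nonnegative vector $(c_j/(u_0-u_1t_j))_j$.

For the remaining part, $z_0+z_1t\le0.127+0.767\,(t-3/2)_+$, and the average of $(t-3/2)_+$ is at most $\frac12\sqrt{3/8}<0.307$. This part therefore contributes less than $0.736\,(0.127+0.767\cdot0.307)<0.267$.

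By (13), $3\mu_3<1.022+1.222+0.267<2.52$. ∎
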